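# What Can Knowledge Graph Foundation Models Learn Zero-Shot?

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge graph foundation model (KGFM) should complete a new knowledge graph as well as a model trained on that graph. Existing theory compares KGFMs by the links they separate, which does not say when this goal can be met. We give an exact condition. Hide the facts of a graph at random and fix a local feature of links, such as a set of Horn rules or everything that NBFNet computes. A model can match the best graph-specific use of this feature if and only if its global view of the graph determines the feature's frequencies among facts and non-facts. Its worst-case regret on $m$ facts is then $O(m^{-1/2})$, and otherwise stays above a constant. Consequently ULTRA, TRIX, and MOTIF with any set of motifs fail on every non-trivial feature. We determine exactly which motifs must be counted to learn given non-recursive rules. We also show that a counting version of MOTIF matches NBFNet on graphs of bounded degree, and that this task has Weisfeiler–Leman dimension exactly three. Relation invariance itself is not the obstacle: it costs little against any predictor on any graph.

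## 1 Introduction

KGFMs predict links in knowledge graphs (KGs) whose entities and relations were absent from training (Galkin et al., 2024). They have no parameters for individual relations, so they must infer from the input graph which regularities hold in it. Huang et al. (2025) studied these models through the framework MOTIF, which records the tuples of relations that match given patterns, or *motifs*. They showed that richer motifs separate more links. Separating two links, however, is different from knowing which one is true.

**Example 1.1.** Take $n$ disjoint copies of the facts
$$\mathsf{worksAt}(x,z),\quad \mathsf{basedIn}(z,y),\quad \mathsf{sellsTo}(z,y'),\quad \mathsf{livesIn}(x,y).$$
Add $\lceil\sqrt n\rceil$ entities with a loop in all four relations, and hide each fact with probability $0.1$. With high probability one added entity keeps all its loops. Every motif then matches every tuple of relations, so $\mathsf{basedIn}$ and $\mathsf{sellsTo}$ get the same representation for the query relation $\mathsf{livesIn}$. In a copy that lacks only its last fact, every MOTIF instance scores $y$ and $y'$ equally. Yet the rule $\mathsf{livesIn}(x,y)\leftarrow\mathsf{worksAt}(x,z),\mathsf{basedIn}(z,y)$ is always correct, and the input contains $\Omega(n)$ examples of it. △

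We ask which architectures can exploit such examples on every KG. We also ask how much is lost by giving up relation names, a limitation raised by Huang et al. (2025, Section 6.3) and Kim et al. (2026).

**Approach.** We hide the facts of a worst-case KG at random and measure *regret* against a predictor tuned to that KG. We describe an architecture by a *summary*: what it can know about the graph away from the query. This turns a statistical question about large graphs into a combinatorial question about the summary.

**Contributions.**

- We characterize zero-shot learnability for every local feature and every summary (Theorem 6.1). To our knowledge, this is the first such result for KGFMs.
- We show that motif existence and message passing, even together, learn no non-trivial feature (Theorem 6.2).
- We identify the motif counts that are necessary and sufficient for non-recursive rules (Theorem 6.3).
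- We show that counting lets MOTIF match NBFNet, and find the Weisfeiler–Leman (WL) dimension this requires (Theorems 6.5 and 6.6).
- We prove that the worst-case price of relation invariance in cross-entropy is $\Theta(|R|\log|R|/\sqrt m)$, for $|R|$ relations and $m$ facts with $\ln m\le\ln |R|!\le\sqrt m$ (Theorem 6.7).

The appendix contains the proofs.

## 2 Related work

**Expressive power of KGFMs.** NBFNet (Zhu et al., 2021) uses a fixed relational vocabulary, and Huang et al. (2023) characterized its separation power. InGram (Lee et al., 2023), ULTRA (Galkin et al., 2024), TRIX (Zhang et al., 2024) and networks on reified graphs (Pradel, 2026) handle new vocabularies. Gao et al. (2023) formalized the required symmetry. The closest work to ours is Huang et al. (2025). Amouzouvi et al. (2026) introduce closed patterns and occurrence counts in ULTRA⁺, and observe that connecting relations after a single match is fragile. Flock (Kim et al., 2026) is a universal approximator on KGs of bounded size. KG-ICL (Cui et al., 2024) and KGPFN (Gao et al., 2026) read examples from the input graph.

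**Rule learning and generalization.** Our sufficient statistics generalize support and confidence in rule mining (Galárraga et al., 2013), and weighted path rules go back to Lao and Cohen (2010). The estimator follows the leave-one-out idea of Good (1953). Our main point is that these statistics are also *necessary*. Vasileiou et al. (2025) bound the generalization error of trained link predictors under robustness and stability assumptions. Orlitsky and Suresh (2015) compare distribution estimators with oracles that lack the names of symbols.

**Random deletions.** Deleting nodes or edges can lift message passing above the WL test (Papp et al., 2021; Bevilacqua et al., 2022). A pair of indistinguishable graphs therefore does not directly give a lower bound in our setting. We invert the deletion operator, as in unbiased estimation from sampled graphs (Frank, 1978). Klusowski and Wu (2018) prove related two-point lower bounds for estimating motif counts.

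## 3 Preliminaries

**Knowledge graphs.** A KG $G=(V,E,R)$ has finite sets of entities $V$, relations $R$ and facts $E\subseteq V\times R\times V$. A *link* is any triple $e=q(u,v)$. We write $e\in G$ for $e\in E$, and $G\pm e$ for adding or removing a fact. Distances ignore directions, and the degree of an entity is the number of facts containing it. The union $A\sqcup B$ has disjoint entities and shared relations. In the complete KG $K_s$ on $s$ entities, every link is a fact, including loops.

**Invariance.** Our homomorphisms and isomorphisms preserve relation names. A function of a KG and a link is *node-invariant* if isomorphisms preserve it. It is *link-invariant* if renaming relations preserves it too. KGFMs are link-invariant, while NBFNet is only node-invariant.

**Color refinement.** In each round, an entity appends to its color the multiset of triples (relation, direction, neighbor's color) over its facts. A loop counts once in each direction. *Refinement colors* start from a constant coloring. *Conditional colors* start by marking a source $u$. The score of an $L$-layer NBFNet on $q(u,v)$ is a function of $q$ and the round-$L$ conditional color of $v$ (Huang et al., 2023).

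**Random hold-out.** Fix $p\in(0,1)$ and put $\lambda=(1-p)/p$. The true KG $S$ has $m$ facts. The observed KG $X$ keeps all entities, and keeps each fact independently with probability $p$. Outside Theorem 6.7, constants in $O(\cdot)$ may depend on $p$, $R$, the feature and the degree bound.

## 4 A framework for zero-shot learning

### 4.1 Features

**Definition 4.1.** A *feature* $c$ of radius $L\ge1$ assigns to each KG $G$ over $R$ and each non-fact $e=q(u,v)$ a color or the symbol $\bot$. We require $c(G,e)=\bot$ if $u$ is isolated or $\mathrm{dist}(u,v)>L$. Otherwise, $c(G,e)$ depends only on $q$ and the isomorphism type of the induced $L$-ball around $v$, with $u$ and $v$ distinguished.

A feature is *non-trivial* if it is not always $\bot$. It is *equivariant* if renaming relations permutes its colors and fixes $\bot$. We use two families of features.

- **Rules.** A rule $q(x,y)\leftarrow\beta$ has as its body a connected KG $\beta$ containing distinct entities $x,y$. It *fires* on $q(u,v)$ if some homomorphism $\beta\to G$ sends $(x,y)$ to $(u,v)$. It is *non-recursive* if $q$ does not occur in $\beta$, and a *chain* if $\beta$ is a path between $x$ and $y$. For a finite rule set $\Sigma$, the feature $c_\Sigma$ returns the set of rules that fire, or $\bot$ if none does.
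- **NBFNet.** The feature $c_L$ returns $q$ and the round-$L$ conditional color of $v$, except where Definition 4.1 forces $\bot$.

The *statistics* of $c$ are the following numbers, for all colors $\gamma\ne\bot$:
$$N_\gamma(G)=|\{e\notin G: c(G,e)=\gamma\}|,\qquad P_\gamma(G)=|\{e\in G: c(G-e,e)=\gamma\}|.$$
Both are additive under disjoint union.

### 4.2 Regret

A *scorer* is a node-invariant function $f(G,e)\in[0,1]$, which may depend on $p$. We evaluate it on the links where the feature applies:
$$\mathrm{loss}_c(f;S)=\mathbb E\sum_{e\notin X,\ c(X,e)\ne\bot}\big(f(X,e)-\mathbf 1[e\in S]\big)^2 .$$
Its *regret* is $\frac1m\big(\mathrm{loss}_c(f;S)-\inf_g\mathrm{loss}_c(g\circ c;S)\big)$, where $g$ ranges over all tables from colors to $[0,1]$. The table is chosen with knowledge of $S$. For $c_L$, this benchmark includes every $L$-layer NBFNet tuned to $S$.

**Definition 4.2.** A scorer *learns* $c$ if, for all $\Delta$ and $\varepsilon>0$, its regret is at most $\varepsilon$ on every KG with maximum degree at most $\Delta$ and sufficiently many facts.

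### 4.3 Summaries

**Definition 4.3.** A *summary* is an isomorphism-invariant function $\chi$ on KGs over $R$ such that $\chi(A)=\chi(B)$ implies $\chi(A\sqcup C)=\chi(B\sqcup C)$ for all $C$. A scorer is *$\chi$-based* if $f(G,q(u,v))$ is determined by $\chi(G)$, by $q$, and by the components containing $u$ and $v$, with these two entities distinguished.

Such a scorer may use relation names, the query's whole component, and unlimited computation. Our lower bounds therefore hold for every depth, width and pretraining corpus.

## 5 KGFMs captured by the framework

A motif is a connected KG with at least one fact, whose relations are variables. MOTIF$(\mathcal F)$ builds a hypergraph on $R$, the *lift*, with a hyperedge for each substitution under which a motif in $\mathcal F$ maps to $G$. A relation encoder passes messages on the lift. An entity encoder then passes messages on $G$, using the resulting relation representations.

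Fix any $s\ge1$, and let $\chi_0(G)$ consist of:

1. the set of connected KGs that map homomorphically to $G$;
2. the set of connected KGs with at most $s$ entities that occur as subgraphs of $G$;
3. the multiset of refinement colors of $G$ in each round.

This is a summary, since under disjoint union the sets are united and the multisets are added.

An *interleaved model* keeps one state per entity and one global state. Initially an entity knows only whether it is the source, and the global state holds $q$ and items 1 and 2. An entity is updated from its own state, the global state, and its multiset of triples (relation, direction, neighbor's state). The global state is updated from itself and the multiset of entity states. The score is read from the state of $v$ and the global state.

**Proposition 5.1.** *Every interleaved model is $\chi_0$-based.*

Storing the relation representations in the global state captures ULTRA and MOTIF$(\mathcal F)$ for every $\mathcal F$. It also captures ULTRA⁺ with an unweighted relation graph. Storing per-relation degrees in the entity states captures TRIX, and InGram with invariant initialization. Storing the state of each fact at its endpoints captures message passing on reified graphs. Inverse relations add nothing, since directions are already visible.

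## 6 Learning power

Our main result is a dichotomy.

**Theorem 6.1.** *For every feature $c$, summary $\chi$ and $p\in(0,1)$, the following are equivalent:*

- **(a)** *Some $\chi$-based scorer learns $c$.*
- **(b)** *$\chi(G)$ determines the statistics of $c$ in $G$.*

*If they hold, the scorer*
$$f_c(G,e)=\min\{1,\ \lambda P_\gamma(G)/N_\gamma(G)\},\qquad \gamma=c(G,e),$$
*which is set to zero elsewhere, has regret $O(m^{-1/2})$ for each degree bound. It is link-invariant when $c$ is equivariant. For $c=c_\Sigma$ with $\ell$ body facts in total, its regret is at most $\sqrt{2^{|\Sigma|}(\lambda+2\ell/p)/m}$ on every KG.*

*If they fail, there are $\varepsilon>0$ and $\Delta$ such that every $\chi$-based scorer has regret at least $\varepsilon$ on arbitrarily large KGs of degree at most $\Delta$.*

Thus one pair of finite graphs $A,B$ with equal summaries and different statistics rules out learning. The proof builds two distributions of true KGs whose *observed* pieces differ only by exchanging $A$ and $B$. Their average is an Erdős–Rényi model on each piece. This prevents a scorer from making up for its ignorance by inspecting the query's component.

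### 6.1 What do existing KGFMs learn?

**Theorem 6.2.** *No $\chi_0$-based scorer learns any non-trivial feature.*

In particular, no model of Section 5 learns the symmetry, inversion or composition rule. Huang et al. (2025) obtain strict hierarchies of separation power from longer paths and wider stars. Theorem 6.2 applies to every level of these hierarchies, and to their union.

### 6.2 Which motifs should be counted?

A *marked motif* is a motif with some entities marked. Substituting relations for its variables, with repetitions allowed, gives an *instance* $Q$. Let $\#Q(G)$ be the number of distinct restrictions to the marked entities of homomorphisms $Q\to G$. Without marks this number is $0$ or $1$, as in MOTIF. The summary $\chi_{\mathcal F}(G)$ lists $\#Q(G)$ for all instances of motifs in $\mathcal F$.

Call two marked patterns *equivalent* if their counts agree on all KGs. For a set $\Gamma$ of rules with the same head, let $\beta_\Gamma$ be the union of their bodies, glued at $x$ and $y$ and marked there.

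**Theorem 6.3.** *Let $\mathcal F$ be a set of marked motifs and $\Sigma$ a finite set of rules.*

1. *If every motif in $\mathcal F$ has at most one mark and $c_\Sigma$ is non-trivial, no $\chi_{\mathcal F}$-based scorer learns $c_\Sigma$.*
2. *Suppose that $\mathcal F$ is finite and the rules are non-recursive. Some $\chi_{\mathcal F}$-based scorer learns $c_\Sigma$ if and only if, for every nonempty $\Gamma\subseteq\Sigma$ with a common head $q(x,y)$, both $\beta_\Gamma$ and $\beta_\Gamma+q(x,y)$ are equivalent to instances of motifs in $\mathcal F$.*

For a single composition rule, one must count endpoint pairs of the two-step path and of the triangle that closes it. No finite collection of other patterns can replace either count.

A table on $c_\Sigma$ can have exponentially many entries. For weighted rules, pairs of bodies suffice. Let $\phi(G,e)\in\{0,1\}^\Sigma$ indicate the rules that fire, and put
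$$M=\sum_{e\notin X}\phi(X,e)\phi(X,e)^{\top},\qquad P=\sum_{e\in X}\phi(X-e,e).$$

**Proposition 6.4.** *Let the rules in $\Sigma$ be non-recursive, with at most $\ell$ body facts each. Let $\hat w$ minimize $w^\top Mw-2\lambda\langle w,P\rangle$ over $\|w\|_2\le C$. On every KG $S$,*
$$\frac1m\Big(\mathrm{loss}_{c_\Sigma}(\langle\hat w,\phi\rangle;S)-\inf_{\|w\|_2\le C}\mathrm{loss}_{c_\Sigma}(\langle w,\phi\rangle;S)\Big)\le4C\sqrt{\frac{a(\lambda+\ell/p)}m},$$
*where $a$ is the average number of rules that fire in $S$ on a fact of $S$. The scores are link-invariant if $\Sigma$ is closed under renaming.*

Clipping the scores to $[0,1]$ can only help. The entries of $M$ and $P$ are given by counts of patterns with two marks and at most $2\ell+1$ facts. Hence one finite motif set serves all vocabularies and all degrees.

### 6.3 Comparison with vocabulary-specific models

Define #MOTIF$(\mathcal F)$ by labeling each hyperedge of the lift with its count. Its relation encoder may read these labels and pool over all relations. Its entity encoder sends messages along facts in both directions, with a direction flag. As in the WL characterization of MOTIF, the message, aggregation and update maps may be arbitrary, and in particular injective.

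**Theorem 6.5.** *Let $\mathcal F$ contain the motif $\alpha(x,y)$ with both ends marked. Let $c$ be an equivariant feature of radius $L$ that is a function of $c_L$. If $\chi_{\mathcal F}$ determines the statistics of $c$ on KGs of degree at most $\Delta$, then one instance of #MOTIF$(\mathcal F)$ has regret $O(m^{-1/4})$ on all these KGs. For all $L$, $\Delta$ and $|R|$, some finite $\mathcal F$ satisfies the hypothesis for $c=c_L$.*

One fixed KGFM thus matches NBFNet tuned to the target graph, on the links within its range. The theorem also applies to sets of chain rules that are closed under renaming.

For $k\ge1$, let $\chi^{\rm WL}_k(G)$ be the class of $G$ under $k$-dimensional folklore WL. Equivalently, it is the theory of $G$ in the counting logic $\mathsf C^{k+1}$ with $k+1$ variables (Cai et al., 1992).

**Theorem 6.6.** *A non-recursive chain rule with at least two body facts is learned by some $\chi^{\rm WL}_k$-based scorer if and only if $k\ge2$. For $L\ge4$, the feature $c_L$ is learned by some $\chi^{\rm WL}_k$-based scorer if and only if $k\ge3$.*

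The value of $c_L$ on one link is definable with three variables. So 2-WL can run NBFNet, but learning what NBFNet should output takes 3-WL.

Finally, we drop locality and degree bounds. A *predictor* $h$ is a node-invariant map from a KG and a query $q(u,?)$ to a distribution over tails. Write $h(G,e)$ for the probability it gives to the tail of $e$. Its cross-entropy on a held-out fact is
$$\mathrm{CE}_p(h;S)=\frac1m\sum_{e\in S}\mathbb E\,[-\ln h(X-e,e)].$$
A predictor may read the text of relation names or train a network on $X$.

**Theorem 6.7.** *Let $\mathcal H$ be a finite nonempty set of predictors over $R$, and put $\kappa=\ln|\mathcal H|+\ln|R|!+2\ln(m+1)$.*

1. *There is a deterministic link-invariant predictor $f$ such that, for all $h\in\mathcal H$, all $p$ and all $S$ with $m\ge2$ facts,*
$$\mathrm{CE}_p(f;S)\le\mathrm{CE}_p(h;S)+\frac{\kappa}{\sqrt{mp(1-p)}}.$$
*Averaged over $p$ uniform in $[a,b]\subset(0,1)$, the excess is at most $\kappa/((b-a)m)$.*
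2. *Fix $p$, or fix $[a,b]$. For all large $m$ and all $R$ with $|R|\ge9$ and $\ln|R|!\le\sqrt m$, there is a predictor $h$ with the following property. Every link-invariant predictor exceeds its loss on some KG with $m$ facts by $\Omega(\ln|R|!/\sqrt m)$, or by $\Omega(\ln|R|!/m)$ in the averaged case. The constants depend only on $p$ or $[a,b]$.*

FB15k-237 has $237$ relations and $310{,}116$ facts. Under random hold-out with $p$ uniform in $[0.85,0.95]$, any given predictor can be made link-invariant at a cost below $0.04$ nats per query.

## 7 Conclusions

A model can learn a local feature zero-shot exactly when its global view determines the feature's statistics. Motif existence and message passing never meet this condition, while suitable counts of open and closed motifs do. Relation invariance itself costs little.

The results have limits. Facts are missing uniformly at random, and the scorers know the rate. The lower bound in Theorem 6.1 uses disconnected graphs, and its constant can be small, so it is compatible with good benchmark results. Theorem 6.2 does not cover random entity features, anonymized walks or sampled examples. Theorem 6.5 gives the existence of an instance and does not show that pretraining finds it. The predictor in Theorem 6.7 takes exponential time.

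## A Auxiliary lemmas

The first lemma is a form of the discrete Skorokhod isometry (see Privault, 2008).

**Lemma A.1.** *For each $e\in S$, let $g_e\in\{0,1\}$ be a function of $X-e$. Call a fact $d$ pivotal for $g_e$ if toggling $d$ in $X$ changes $g_e$. Then $Z=\lambda\sum_{e\in X}g_e-\sum_{e\in S\setminus X}g_e$ satisfies*
$$\mathbb EZ^2\le\lambda\sum_{e\in S}\mathbb Eg_e+\sum_{e\in S}\ \sum_{d\in S-e}\Pr[d\text{ is pivotal for }g_e].$$
*If $g_e$ indicates that a rule with $\ell$ body facts fires, the inner sum is at most $\ell/p$.*

*Proof.* Put $\xi_e=(\mathbf 1[e\in X]-p)/p$, so that $Z=\sum_e\xi_eg_e$. Since $\xi_e$ is independent of $g_e$ and $\mathbb E\xi_e^2=\lambda$, the diagonal terms give the first sum.

For $d\ne e$, let $\partial_dg_e$ be the value of $g_e$ with $d$ present minus its value with $d$ absent. Condition on all other facts. Then $\xi_dg_e$ and $\xi_eg_d$ are independent, with means $(1-p)\partial_dg_e$ and $(1-p)\partial_eg_d$. Hence $\mathbb E[\xi_eg_e\xi_dg_d]\le\mathbb E|\partial_dg_e|$, which gives the second sum.

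For a rule, every fact that is present and pivotal lies in every match. There are at most $\ell$ such facts. Whether $d$ is pivotal is independent of whether it is present, so the inner sum is at most $\ell/p$. ∎

**Lemma A.2.** *Fix $X$, and let $H_\gamma$ count the facts $e\in S\setminus X$ with $c(X,e)=\gamma$. The squared error of a table $g$ exceeds that of the best table for this $X$ by at most $\sum_\gamma|N_\gamma(X)g(\gamma)-H_\gamma|$. For the table of $f_c$, each term is at most $|Z_\gamma|$, where $Z_\gamma=\lambda P_\gamma(X)-H_\gamma$.*

*Proof.* A color with $N_\gamma>0$ contributes the excess $N_\gamma(g(\gamma)-H_\gamma/N_\gamma)^2$, and the difference in parentheses has absolute value at most one. For $f_c$ we have $N_\gamma g(\gamma)=\min\{N_\gamma,\lambda P_\gamma\}$. Since $H_\gamma\le N_\gamma$, this is at least as close to $H_\gamma$ as $\lambda P_\gamma$ is. ∎

**Lemma A.3.** *For $n\ge1$, every point probability of $\mathrm{Bin}(n,p)$ is at most $\sqrt{\pi/(8np(1-p))}$.*

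*Proof.* On $[-\pi,\pi]$, the characteristic function has modulus $(1-4p(1-p)\sin^2(t/2))^{n/2}\le e^{-2np(1-p)t^2/\pi^2}$. Fourier inversion and the Gaussian integral give the bound. ∎

## B Proofs of the main results

### B.1 Proof of Proposition 5.1

Suppose we are given $\chi_0(G)$, $q$, and the components of $u$ and $v$. Subtracting the colors of the component of $u$ gives the multiset of refinement colors outside it. By induction on the round, these data determine three things: the global state, the states inside that component, and a map from refinement colors to states for the entities outside it.

Indeed, an outside entity's next refinement color determines its previous color and the labeled colors of its neighbors. It therefore determines its next state. The states inside the component can be computed directly. Together these give the multiset of all states, and hence the next global state. Finally, the component of $v$ determines the refinement colors of $v$. ∎

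### B.2 Proof of Theorem 6.1

**(b) implies (a).** Under (b), $f_c$ is $\chi$-based. It uses colors only through equality, so it is link-invariant when $c$ is equivariant.

Let $n_c$ be the number of colors that can occur in subgraphs of $S$. Let $I$ bound, for every $e\in S$, the expected number of facts whose toggling changes $c(X-e,e)$. Apply Lemma A.1 to $g_e=\mathbf 1[c(X-e,e)=\gamma]$. A toggle changes at most two of these indicators, so $\sum_\gamma\mathbb EZ_\gamma^2\le m(\lambda+2I)$. By Lemma A.2 and Cauchy–Schwarz, the regret is at most
$$\frac1m\sum_\gamma\mathbb E|Z_\gamma|\le\sqrt{n_c(\lambda+2I)/m}.$$
For bounded degree, locality bounds both $n_c$ and $I$. For $c_\Sigma$, we have $n_c\le2^{|\Sigma|}$ and $I\le\ell/p$ on every KG.

**If (b) fails, the regret stays positive.** Choose $A,B$ and $\gamma$ with $\chi(A)=\chi(B)$ and $(N_\gamma,P_\gamma)(A)\ne(N_\gamma,P_\gamma)(B)$. Choose $\tau\in(0,1)$ such that
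$$\zeta=\lambda\big(P_\gamma(A)-P_\gamma(B)\big)-\tau\big(N_\gamma(A)-N_\gamma(B)\big)\ne0.$$
Let $\theta\in(0,1)$ solve $\tau=(1-p)\theta/(1-p\theta)$.

*Step 1: two distributions.* Let $\Omega$ consist of all KGs on the entities of $A$ and, as separate elements, all KGs on the entities of $B$. Let $b$ be the largest number of links in a member of $\Omega$. Define $\mu_0$ by choosing one of the two entity sets uniformly and making each link a fact independently with probability $\theta$. This distribution has full support.

Let $T$ be the linear operator on signed measures on $\Omega$ induced by random hold-out. It preserves total mass. It is triangular with respect to inclusion, with diagonal entries $p^{|E|}$, so it is invertible. For small $\delta>0$, both
$$\mu_\pm=\mu_0\pm\delta\,T^{-1}(\mathbf 1_A-\mathbf 1_B)$$
are therefore probability distributions. Their observed distributions are
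$$\nu_\pm=T\mu_\pm=\nu_0\pm\delta(\mathbf 1_A-\mathbf 1_B),\qquad\nu_0=T\mu_0 .$$
In world $\pm$, let $S$ be the disjoint union of $n$ independent samples $S_1,\dots,S_n$ from $\mu_\pm$. Write $X_1,\dots,X_n$ for their observed parts.

For $D\in\Omega$ and $e\notin D$, comparing the outcomes in which $e$ is hidden and kept gives
$$\Pr\nolimits_\pm[X_i=D,\ e\in S_i]=\lambda\nu_\pm(D+e).\tag{1}$$
Under $\nu_0$, links are present independently with probability $p\theta$, so
$$\lambda\nu_0(D+e)=\tau\nu_0(D).\tag{2}$$

*Step 2: on average over the worlds, no $\chi$-based scorer beats the constant $\tau$.* Let $\tilde X_j=A$ if $X_j=B$, and $\tilde X_j=X_j$ otherwise. The law of $\tilde X_j$ is the same in both worlds. By the definition of a summary,
$$\chi(X)=\chi\Big(X_i\sqcup\bigsqcup_{j\ne i}\tilde X_j\Big).$$
Every link that is charged a loss lies within one $X_i$. Given $X_i=D$, the score $F$ of such a link $e$ is thus independent of $S_i$ and has the same law in both worlds.

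By (1) and (2), the contribution of $(i,D,e)$ to the loss, averaged over the two worlds, is
$$\nu_0(D)\,\mathbb E[F^2-2\tau F+\tau]\ \ge\ \nu_0(D)(\tau-\tau^2).$$
Equality holds for the constant score $\tau$.

*Step 3: in each world, a table beats $\tau$.* Let $N_\pm$ be the expected number of non-facts of color $\gamma$ in one piece. Let $H_\pm\le N_\pm$ be the expected number of hidden facts among them. By (1),
$$H_\pm-\tau N_\pm=\sum_D\nu_\pm(D)\big(\lambda P_\gamma(D)-\tau N_\gamma(D)\big).$$
By (2), the same sum for $\nu_0$ vanishes. Hence $H_\pm-\tau N_\pm=\pm\delta\zeta$, and in particular $0<N_\pm\le b$.

Let $g_\pm$ equal $H_\pm/N_\pm$ on $\gamma$ and $\tau$ elsewhere. In its own world, it improves on the constant $\tau$ by
$$n\,\frac{(H_\pm-\tau N_\pm)^2}{N_\pm}\ \ge\ \frac{n\delta^2\zeta^2}{b}.$$

*Step 4: conclusion.* By Steps 2 and 3, every $\chi$-based scorer loses at least $n\delta^2\zeta^2/b$ more than some table, on some realization $S$ in one of the worlds. This $S$ has degree at most $b$ and at most $bn$ facts. The regret on it is therefore at least $(\delta\zeta/b)^2$. Only $O(m)$ links are charged, so $m=\Omega(n)$, and these KGs are arbitrarily large. ∎

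### B.3 Proof of Theorem 6.2

We use graph covers, following Angluin (1980). Suppose $c(G,e)=\gamma\ne\bot$, and put $D=G+e$, so that $P_\gamma(D)\ge1$.

Take the free group with one generator $a_d$ for each fact $d$ of $D$. Free groups are residually finite. So there is a finite quotient $\Lambda$ in which no nonempty reduced word of length at most $L+1$ is the identity. Define $\tilde D$ on $V(D)\times\Lambda$, with a fact $r((x,g),(y,ga_d))$ for each fact $d=r(x,y)$ and each $g\in\Lambda$. By induction on the round, $(x,g)$ has the same refinement colors as $x$.

A cycle in $\tilde D$, including a loop or a pair of parallel facts, spells a nonempty reduced word equal to the identity. Hence every cycle is longer than $L+1$. Removing any fact leaves its endpoints at distance more than $L$, so $P_\gamma(\tilde D)=0$.

Let $A$ be the union of $K_s$ and $|\Lambda|$ copies of $D$, and let $B=K_s\sqcup\tilde D$. They have the same color multisets. Every KG maps to $K_s$, and every KG with at most $s$ entities is a subgraph of it. Thus $\chi_0(A)=\chi_0(B)$, while $P_\gamma(A)>P_\gamma(B)$. Apply Theorem 6.1. ∎

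### B.4 Proof of Theorem 6.3

In the direct product $G\times G'$, a link is a fact when both of its projections are. Homomorphisms into the product are pairs of homomorphisms, so
$$\#Q(G\times G')=\#Q(G)\,\#Q(G').$$
Under disjoint union, counts with at least one mark add, and counts without marks take their maximum. In particular, $\chi_{\mathcal F}$ is a summary.

**Part 1.** Choose $D$ and $\gamma$ with $N_\gamma(D)>0$. Put $A=D\sqcup D$ and $B=D\times K_2$. In both graphs, an instance with one mark has count $2\#Q(D)$, and an instance without marks has count $\#Q(D)$.

Each link of $D$ has four lifts in $B$, with the same fact status and the same firing rules. Hence $N_\gamma(B)=4N_\gamma(D)$, whereas $N_\gamma(A)=2N_\gamma(D)$. Apply Theorem 6.1.

**Part 2.** Since the rules are non-recursive,
$$\sum_{\gamma\supseteq\Gamma}P_\gamma=\#(\beta_\Gamma+q(x,y)),\qquad\sum_{\gamma\supseteq\Gamma}(N_\gamma+P_\gamma)=\#\beta_\Gamma .$$
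By inclusion–exclusion, these counts and the statistics determine each other. By Theorem 6.1, it remains to prove the following claim. If a connected pattern $Q$ with two marks is equivalent to no instance from $\mathcal F$, then $\chi_{\mathcal F}$ does not determine $\#Q$.

We use linear independence of answer counts, as in Chen and Mengel (2016). Let $\#Q_1,\dots,\#Q_j$ be the distinct count functions of instances with at least one mark. Together with $\#Q$, they are distinct multiplicative functions on the monoid of KGs under direct product. Each equals one on its unit $K_1$. By Dedekind's lemma on characters, they are linearly independent over $\mathbb Q$.

Their joint value vectors therefore span $\mathbb Q^{j+1}$. Clearing denominators gives KGs $G_i$ and integers $n_i$ with
$$\sum_in_i\#Q(G_i)\ne0,\qquad\sum_in_i\#Q_t(G_i)=0\quad(1\le t\le j).$$
Let $A$ consist of $K_1$ and $n_i$ copies of each $G_i$ with $n_i>0$. Let $B$ consist of $K_1$ and $-n_i$ copies of each $G_i$ with $n_i<0$. Counts of marked instances agree by additivity, and all unmarked counts equal one. But $\#Q(A)\ne\#Q(B)$. ∎

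### B.5 Proof of Proposition 6.4

Let $H=\sum_{e\in S\setminus X}\phi(X,e)$ and $Z=\lambda P-H$. Up to a term independent of $w$, the squared error of $\langle w,\phi\rangle$ is $w^\top Mw-2\langle w,H\rangle$. By the choice of $\hat w$, its error exceeds that of any feasible $w$ by at most $2\langle\hat w-w,Z\rangle\le4C\|Z\|_2$.

Apply Lemma A.1 to each rule. Only facts on which the rule fires in $S$ contribute, and each contributes at most $\lambda+\ell/p$. Thus $\mathbb E\|Z\|_2^2\le am(\lambda+\ell/p)$, which gives the bound.

If two minimizers gave different scores to a non-fact, their midpoint would have a smaller objective. So the scores are unique, and link invariance follows. ∎

### B.6 Proof of Theorem 6.5

**The instance.** Call a relation *tied* if another relation has the same number of facts in $X$. Let $X'$ be $X$ without the facts of tied relations.

In its first round, the relation encoder gives each relation its number of facts. In the second, each relation records its hyperedges, with their motifs, their counts and the numbers of their members in order. Pooling then gives every relation the weighted lift on the untied relations, with each of them named by its number of facts. Rename the untied relations, in increasing order of these numbers, to the first elements of a fixed enumeration of $R$.

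An instance of a motif has the same count in $X'$ as in $X$ if it uses only untied relations, and count zero otherwise. Each relation representation thus contains $\chi_{\mathcal F}(X')$ under the new names. By hypothesis, this determines the statistics of the renamed $X'$.

The entity encoder ignores tied relations and computes $c_L(X',e)$ under the same names. Whenever this color is not $\bot$, the entity $v$ lies in a fact and receives the pooled information along it. By equivariance, the decoder can output $f_c(X',e)$ when $q$ is untied. It outputs zero otherwise.

**The regret.** The numbers of facts of different relations are independent binomials. By Lemma A.3, with probability $1-O(m^{-1/4})$, no relation with at least $\sqrt m$ facts in $S$ is tied. The squared error is always $O(m)$, so the exceptional event adds $O(m^{-1/4})$ to the regret.

Outside that event, tied relations have at most $|R|\sqrt m$ facts in $S$. By locality, passing from $X$ to $X'$ changes $O(\sqrt m)$ colors and changes each statistic by $O(\sqrt m)$. Scoring zero on tied relations costs $O(\sqrt m)$ in total.

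Let $g'$ be the table of $f_c$ on $X'$, with value zero where $N_\gamma(X')=0$. The error of the instance is at most that of $g'\circ c$ on $X$ plus $O(\sqrt m)$. Moreover,
$$N_\gamma(X)g'(\gamma)=\min\{N_\gamma(X),\lambda P_\gamma(X)\}+O(\sqrt m).$$
Lemma A.2 and the estimate in B.2 bound the remaining regret by $O(m^{-1/2})$.

**A finite motif set for $c_L$.** Let $G=(V,E,R)$ have degree at most $\Delta$, and fix one statistic. For $E'\subseteq E$, let $\psi_v(E')$ be the contribution of the links with tail $v$ to this statistic in $(V,E',R)$. Put
$$\hat\psi_v(E')=\sum_{E''\subseteq E'}(-1)^{|E'\setminus E''|}\psi_v(E'').$$
By Möbius inversion, the statistic equals $\sum_{E'\subseteq E}\sum_v\hat\psi_v(E')$.

Suppose a fact of $E'$ lies outside the $L$-ball of $v$ in $(V,E',R)$. Toggling it never changes $\psi_v$ on subsets of $E'$, so $\hat\psi_v(E')=0$. Also $\hat\psi_v(\emptyset)=0$. Thus only connected sets $E'$ of bounded size contribute, with coefficients that depend only on their isomorphism type.

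The statistic is therefore a fixed linear combination of counts of bounded connected subgraphs. Each subgraph count is a linear combination of homomorphism counts of its quotients (Lovász, 2012). These quotients, fully marked, are instances of finitely many motifs. ∎

### B.7 Proof of Theorem 6.6

Winning strategies in the bijective pebble game (Hella, 1996) combine across disjoint unions, so $\chi_k^{\rm WL}$ is a summary. It determines the number of pairs that satisfy any $\mathsf C^{k+1}$ formula. We apply Theorem 6.1 throughout.

**Chains.** A path body is definable with three variables. So $k=2$ determines both counts in B.4.

For $k=1$, let $D=\beta+q(x,y)$, which is a cycle of length at least three. Let $A=D\sqcup D$, and obtain $B$ by exchanging the tails of the two $q$-facts. These graphs have the same color multisets and have no loops or parallel facts, so they are $\mathsf C^2$-equivalent. The rule fires on both $q$-facts of $A$. It fires on neither in $B$, since a match of its body stays within one copy of $\beta$.

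**NBFNet.** Keep two variables on $u$ and $v$. Two more variables suffice to define each conditional color in $G-q(u,v)$, by induction on the round. The conditions that force $\bot$ are definable in the same way, and so are the colors of non-facts. Hence $k=3$ determines the statistics.

For $k\le2$, take the $4\times4$ rook graph and the Shrikhande graph, a pair that Bevilacqua et al. (2022) separate by edge deletion. Encode each with one symmetric relation $r$. Both are strongly regular with parameters $(16,6,2,2)$, so they are $\mathsf C^3$-equivalent. The two common neighbors of an edge are always adjacent in the rook graph, and never adjacent in the Shrikhande graph.

Delete a fact $r(u,v)$ and mark $u$. Round one identifies $v$ as the only entity of in-degree five. Round two identifies the common neighbors of $u$ and $v$. Round three tells them whether they are adjacent, and round four passes this to $v$. The numbers $P_\gamma$ therefore differ for all $L\ge4$. ∎

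### B.8 Proof of Theorem 6.7

**Part 1.** We use specialist experts to control regret on intervals (Freund et al., 1997; Adamskiy et al., 2016). We then pass from an online to a batch predictor, as with progressive mixtures (Catoni, 2004).

List all $|\mathcal H|\,|R|!$ renamings of members of $\mathcal H$, with multiplicity. For each listed $h$ and each start time $s\ge0$, set
$$W_0(h,s)=\frac1{|\mathcal H|\,|R|!\,(s+1)(s+2)}.$$
These weights sum to one. Given a sequence of facts $e_1,e_2,\dots$, let $G_t$ contain the first $t$ of them and all entities. At time $t$, predict with
$$F_t=\frac{\sum_{h,\,s\le t}W_t(h,s)\,h(G_t,\cdot)}{\sum_{h,\,s\le t}W_t(h,s)}.$$
Then multiply each weight with $s\le t$ by $h(G_t,e_{t+1})/F_t(e_{t+1})$. If $F_t(e_{t+1})=0$, leave the weights unchanged. The total weight remains one.

For a KG $G$ with $t$ facts, let $f(G,\cdot)$ be the average of $F_t$ over all orders of its facts. This predictor is deterministic and link-invariant, and does not depend on $p$.

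Fix $S$ and $h\in\mathcal H$ with finite loss, and order the facts of $S$ uniformly at random. Put $r_t=\ln\big(h(G_t,e_{t+1})/F_t(e_{t+1})\big)$. For $0\le s\le t\le m-1$,
$$\sum_{j=s}^tr_j=\ln\frac{W_{t+1}(h,s)}{W_0(h,s)}\le\kappa.$$
Let $w_0,\dots,w_{m-1}$ be any nonnegative unimodal sequence. Its superlevel sets are intervals, so integrating over the level gives
$$\sum_tw_tr_t\le\kappa\max_tw_t.\tag{3}$$

Take $w_t=\Pr[\mathrm{Bin}(m-1,p)=t]$. If $t$ is drawn from $w$, then $(G_t,e_{t+1})$ has the law of $(X-e,e)$ for uniform $e\in S$. Given this pair, the order of the first $t$ facts is uniform. Jensen's inequality and (3) bound the excess loss of $f$ by $\kappa\max_tw_t$. By Lemma A.3 and $m-1\ge m/2$, we have $\max_tw_t\le1/\sqrt{mp(1-p)}$.

For $p$ uniform in $[a,b]$, the incomplete beta integral gives
$$w_t=\frac{\Pr[\mathrm{Bin}(m,b)>t]-\Pr[\mathrm{Bin}(m,a)>t]}{(b-a)m}\le\frac1{(b-a)m}.$$
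The difference $w_t-w_{t-1}$ has the sign of $\Pr[\mathrm{Bin}(m,a)=t]-\Pr[\mathrm{Bin}(m,b)=t]$. This changes at most once, from positive to negative. So (3) applies again.

**Part 2.** We hide a naming of the relations in a coset code, in the manner of Ozarow and Wyner (1984).

*The graphs.* Write $R=\{r_0,t_1,t_2,t_3,r_1,\dots,r_k\}$, where $k\ge5$. Put $\ell=\lfloor\log_2k!\rfloor\ge6$, and fix an injection $z\mapsto\sigma_z$ from $\mathbb F_2^\ell$ into the permutations of $[k]$. Let $p_0$ be $p$, or the midpoint of $[a,b]$. Set
$$n=\lfloor\sqrt{m/2}\rfloor,\quad d=\lfloor p_0n^2\rfloor,\quad J=\lceil(3n)^{1/3}\rceil,\quad D=\lceil\sqrt n\rceil.$$
For large $m$ we have $k\le n$ and $\ell=O(n)$.

Take a binary matrix $M$ with rows indexed by $[n]^2$ and with $d+\ell$ columns, to be fixed below. Draw $y\in\mathbb F_2^d$ and $z\in\mathbb F_2^\ell$ uniformly, and put $x=M(y,z)$. There are $3n$ *core* entities $u_i,v_{j,0},v_{j,1}$, with the $n^2$ *code facts*
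$$r_0(u_i,v_{j,x_{ij}}).$$
Every other fact has its own new leaf as its tail:

- Give the core entities distinct addresses $(a_1,a_2,a_3)\in[J]^3$. Each is the head of $a_iD$ facts of relation $t_i$, for $i=1,2,3$.
- For $j\le k$, the entity $u_j$ is the head of $D$ facts of relation $r_{\sigma_z(j)}$.
- One further entity is the head of enough $t_1$-facts to bring the total to $m$.

This is possible because the first two items use $O(n^{11/6})$ facts.

*The predictor $h$.* On queries with a relation other than $r_0$, it predicts uniformly among the isolated entities other than the source, if there are any. The tail of a hidden fact of this kind is such an entity. A node-invariant predictor treats these entities equally, so none does better than $h$ on these facts.

On $r_0$-queries, $h$ takes the heads of $t_2$-facts as the core entities. Let $\hat p$ be the number of observed facts divided by $m$. It estimates addresses by dividing the observed $t_i$-degrees by $\hat pD$ and rounding.

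By Hoeffding's inequality, the following all hold with probability $1-e^{-\Omega(n^{1/6})}$. Every address degree is within $pD/4$ of its mean, $|\hat p/p-1|\le1/(10J)$, and each of $r_1,\dots,r_k$ has an observed fact. The error before rounding is then at most $(1/4+1/10)/0.9<1/2$. So $h$ identifies all core entities, reads $z$ from the relation names, and reads the observed code bits.

It outputs the conditional law of the hidden tail given these data, mixed with weight $m^{-2}$ with the uniform distribution. Whenever this prescription is undefined, it outputs the uniform distribution. It is node-invariant, and its loss on a code fact is always $O(\ln m)$. Its expected loss on code facts is therefore at most the conditional entropy given $z$, plus $O(m^{-2})$.

*The gap.* A link-invariant predictor is unaffected by renaming each $r_{\sigma_z(j)}$ to $r_j$. After this renaming, the non-code facts are independent of $(y,z)$. By Gibbs' inequality, its loss on code facts is at least the conditional entropy without $z$.

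Let $O$ be the set of observed code positions, and let $\omega=(i,j)$ be the queried position. Given $O$ and $i$, the column $j$ is uniform among the unobserved positions of row $i$, with or without $z$. Without $z$, the bit $x_\omega$ is determined if row $M_\omega$ lies in the span of the rows $M_O$, and is uniform otherwise. With $z$, the same holds for the matrix $M'$ formed by the first $d$ columns. The two entropies thus differ by
$$\ln2\cdot\Pr\big[M'_\omega\in\mathrm{span}\,M'_O\ \text{ and }\ M_\omega\notin\mathrm{span}\,M_O\big].\tag{4}$$

Choose $M$ uniformly, and condition on $|O|=t$, where $d+2\le t\le d+\ell-2$. The rows $M'_O$ fail to span $\mathbb F_2^d$ with probability at most $2^{d-t}\le1/4$. The row $M_\omega$ lies in the span of $M_O$ with probability at most $2^{t-d-\ell}\le1/4$. So the event in (4) has conditional probability at least $1/2$.

There are $\ell-3=\Omega(\ln|R|!)$ such values of $t$, all within $O(n)$ of $p_0n^2$. Since $|O|\sim\mathrm{Bin}(n^2-1,p)$, the local limit theorem gives each of them probability $\Omega(1/n)$ whenever $|p-p_0|\le1/n$. In the averaged case, each has probability $\Omega(1/n^2)$.

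Fix a matrix $M$ for which (4) is at least its mean. Code facts make up a constant fraction of all facts, so the expected excess loss is $\Omega(\ln|R|!/\sqrt m)$, or $\Omega(\ln|R|!/m)$ in the averaged case. For every link-invariant predictor, some choice of $(y,z)$ attains at least this expectation. ∎
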